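\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\What}{\hat{\mathbf{W}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[2]{\left\|#1\right\|_{#2}}
\newcommand{\ball}[2]{\mathbb{B}^{\infty}_{#1}(#2)}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Tight Margin Bounds for Non-Singular Adversarial Robustness\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network is non-singularly robust if its prediction survives simultaneous $\ell_\infty$ perturbations of its input and of all its weights. Tsai, Hsu, Yu and Chen bounded the resulting pairwise class margin by products of matrix norms. Their bound can be loose by a factor exponential in the depth, and as stated it can also fail. Exact methods take time exponential in the number of neurons. We give a margin bound that is tight on every network, in the following sense. It is at least the true worst-case margin, and at most the true worst-case margin after each weight radius is enlarged by $\delta$ times the weight scale of its layer. The input radius is not enlarged, and the slack $\delta$ does not grow with depth. For ReLU networks of width $n$ and any depth, the bound is computed in time $n^{O(\log n/\delta^2)}$ times a polynomial in the size of the network. The same holds for all computable 1-Lipschitz activations, up to an exponentially small additive error. Under the randomized Gap Exponential Time Hypothesis, the exponent $\log n/\delta^2$ is optimal up to a constant factor, already for one hidden layer.
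\end{abstract}

\noindent\textbf{\textit{Index Terms}}: non-singular adversarial robustness, weight perturbation, margin bound, certification, approximation scheme

\section{Introduction}
The prediction of a neural network can be changed by a small perturbation of its input \cite{szegedy} or of its weights \cite{weng}. Tsai, Hsu, Yu and Chen \cite{tsai} observed that robustness to one kind of perturbation does not imply robustness to the other, and called robustness to both at once \textit{non-singular}. Their main result \cite[Theorem 2]{tsai} is an upper bound on the pairwise class margin when the input and all layers are perturbed.

That bound comes with no guarantee of tightness. An overestimate made in one layer is multiplied by the norms of all later layers, so a failure to certify says little about the network. Exact computation avoids this loss, but it is NP-hard even when the weights are fixed \cite{katz}.

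We show that the weight perturbation itself offers a way around both problems. If the error made at a layer could have been produced by a slightly larger perturbation of that layer's weights, then it never has to be propagated. Errors of this size are enough to reduce the reachable set of every layer to quasi-polynomially many cubes. The paper makes three contributions.
\begin{itemize}
\item We prove a two-sided margin bound for joint perturbations of the input and all layers (Theorem \ref{thm:upper}). Up to a slack $\delta$ in the weight radii, it is at least as strong as every other valid bound, on every network. It also determines the non-singular robustness radius to within $\delta$ (Corollary \ref{cor:radius}).
\item We prove that its running time is optimal up to a constant factor in the exponent, assuming randomized Gap-ETH (Theorem \ref{thm:lower}). Under the weaker randomized ETH, no polynomial-time bound has the same guarantee.
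\item We give a counterexample to \cite[Theorem 2]{tsai} as stated. We also give networks on which the repaired statement and interval propagation certify only an exponentially small weight radius, while the new bound certifies a constant one (Section \ref{sec:case}).
\end{itemize}

\section{Related Works}
Bounds under weight perturbation have been derived from matrix norms \cite{tsai,tsai2} and path metrics \cite{gonon}. Others come from interval and linear bound propagation \cite{gowal,weng,xu} and from mixed monotonicity \cite{meyer}. These methods are fast, but to our knowledge none is guaranteed to certify a radius close to the true one on every network. Prabhakar and Rahimi Afzal \cite{prabhakar} encode ReLU networks with interval weights as mixed-integer programs. The encoding has one binary variable per neuron, which gives $2^{O(nL)}$ cases at width $n$ and depth $L$. Exact verification remains hard with one hidden layer \cite{froese}, at width four \cite{bournez}, and after random noise is added to the parameters \cite{soltanalian}. We know of no earlier subexponential method that is tight up to a small change of the weight radii on all networks.

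Our proofs build on several existing ideas. Absorbing discretization error into a perturbation of the system is known from hybrid systems \cite{asarin}, and our guarantee resembles $\delta$-completeness \cite{gao}. Covering the convex hull of the columns of a matrix by sparse averages is Maurey's method \cite{pisier}, used for games by Lipton, Markakis and Mehta \cite{lmm}. Alon, Lee and Shraibman \cite{als} and Barman \cite{barman} combine such covers with linear programming to solve bilinear problems. What we add is that entrywise weight perturbations absorb exactly the error of these covers, so that they can be chained through any number of layers. The lower bound follows the birthday repetition approach of Aaronson, Impagliazzo and Moshkovitz \cite{aim}. For free games, Golowich \cite{golowich} recently obtained a conditional lower bound with nearly optimal dependence on the accuracy. Our reduction does not use that result.

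\section{Main Results}
Section \ref{sec:notation} fixes the notation. Section \ref{sec:case} examines error propagation on two small examples and then states the margin bound. Section \ref{sec:optimal} shows that its cost cannot be reduced.

\subsection{Notations and Preliminary}\label{sec:notation}
Let $[L]=\{1,\dots,L\}$. For a matrix $\W$, we write $W_{r,:}$ for its $r$-th row, $\norm{\W}{\max}$ for its largest absolute entry, and $\norm{\W}{\infty}$ for its $\ell_\infty$ operator norm. For a vector or matrix $\mathbf c$, the closed entrywise $\ell_\infty$ ball of radius $\epsilon$ around $\mathbf c$ is $\ball{\mathbf c}{\epsilon}$. Such a ball of vectors is a \textit{cube}, and a product of compact intervals is a \textit{box}. Distances are measured in $\ell_\infty$.

\medskip\noindent\textbf{Preliminary.} As in \cite{tsai}, the network is
\[
f(\x)=\W^L\rho(\W^{L-1}\cdots\rho(\W^1\x)),\qquad \W^k\in\mathbb R^{n_k\times n_{k-1}},
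\]
and its pairwise margin is $f^{ij}=f_i-f_j$. The width is $n=\max\{2,n_0,\dots,n_L\}$. The activation $\rho$ is 1-Lipschitz, and need not be monotone or non-negative. For computation, all data are rational. We assume that, given a rational interval $I$ and a rational $s>0$, one can find in polynomial time a rational interval that contains $\rho(I)$ and lies within distance $s$ of it. ReLU, sigmoid and tanh have this property.

Let $\xi=(\epsilon_{\x},\epsilon_1,\dots,\epsilon_L)$ be the perturbation radii. The reachable set of layer $k$ and the worst-case margin are
\begin{align*}
\mathcal R_k(\xi)&=\bigl\{\What^k\rho(\cdots\rho(\What^1\hat\x)):\ \hat\x\in\ball{\x}{\epsilon_\x},\ \What^l\in\ball{\W^l}{\epsilon_l}\text{ for }l\in[k]\bigr\},\\
M^{ij}(\xi)&=\max\{u_i-u_j:\ \bu\in\mathcal R_L(\xi)\}.
\end{align*}
A \textit{valid} margin bound is any upper bound on $M^{ij}(\xi)$. The label $y$ is robust if $M^{iy}(\xi)<0$ for all $i\ne y$.

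\subsection{Case Study: From error propagation to a tight margin bound}\label{sec:case}
Theorem 2 of \cite{tsai} asserts that $M^{ij}(\xi)\le f^{ij}(\x)+\tau+\zeta$. Here $\tau$ is a non-negative multiple of $\epsilon_\x$, and
\begin{equation}\label{eq:old}
\zeta=\norm{W^L_{i,:}-W^L_{j,:}}{1}\sum_{k=1}^{L-1}\epsilon_k\|\h^{(k-1)*}\|_1\prod_{l=k+1}^{L-1}\norm{\W^l}{\infty}+2\epsilon_L\|\h^{(L-1)*}\|_1 .
\end{equation}
For a positive input, $\h^{0*}=\x$ and $\h^{k*}$ is the output of layer $k$ when every weight is raised by its full radius.

\medskip\noindent\textbf{The bound needs a repair.} Take ReLU, $\x=1$, $\xi=(0,1,1,1)$, and
\[
\W^1=(1,1)^\top,\qquad \W^2=(1,-3),\qquad \W^3=(1,0)^\top .
\]
Then $f^{12}(\x)=0$, $\h^{1*}=(2,2)^\top$ and $\h^{2*}=0$, so the asserted bound is $8$. However, the admissible weights $\What^1=(2,0)^\top$, $\What^2=(2,-2)$, $\What^3=(2,-1)^\top$ give margin $12$. The reason is that raising every weight need not maximize later activations. The proof in \cite{tsai} is correct once $\|\h^{k*}\|_1$ is replaced by a true upper bound on the $\ell_1$ norm of the perturbed activations.

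\medskip\noindent\textbf{The repaired bound is exponentially loose.} Take ReLU, $L\ge3$, $\x=(1,1)^\top$, $\xi=(0,\epsilon,\dots,\epsilon)$, and
\begin{equation}\label{eq:example}
\W^k=\begin{pmatrix}2&-1\\2&-1\end{pmatrix}\quad(k<L),\qquad \W^L=\begin{pmatrix}1&0\\0&2\end{pmatrix}.
\end{equation}
Here $f^{12}(\x)=-1$. The $k=1$ term of \eqref{eq:old}, which the repair does not affect, equals $2\cdot3^{L-1}\epsilon$. So label $2$ is certified only if $\epsilon<3^{1-L}/2$. Interval propagation has the same limit, because its intervals at hidden layer $k$ contain $[1-r_k,1+r_k]$ with $r_k=\min\{1,2\cdot3^{k-1}\epsilon\}$.

In fact the label is robust at $\epsilon=1/30$ for every $L$. Suppose that the input $\h$ of a hidden layer satisfies $s:=h_1+h_2>0$ and $|h_1-h_2|\le s/9$. Then $2h_1-h_2\ge s/3$. The two perturbed outputs are therefore at least $3s/10$ and differ by at most $s/15$, so they satisfy the same condition. At the last layer, the perturbed margin is at most $-s/3+s/15<0$.

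\medskip\noindent\textbf{Absorbing errors into the weights.} In this example the loss comes from amplifying error vectors that no perturbation produces. We avoid it with the following identity, a form of the Oettli--Prager theorem \cite{op}:
\begin{equation}\label{eq:cube}
\{\What\h:\ \What\in\ball{\W}{\epsilon}\}=\ball{\W\h}{\epsilon\norm{\h}{1}}.
\end{equation}
One inclusion is H\"older's inequality. For the other, when $\h\neq0$, the point $\W\h+\bv$ is obtained from $\What=\W+\bv\,\mathrm{sgn}(\h)^\top/\norm{\h}{1}$.

Thus any error that is small compared with $\norm{\h}{1}$ is itself the effect of a small weight perturbation. At that accuracy, $\W\h$ is determined by the approximate value of $\norm{\h}{1}$ and a sample of $O(\log n)$ columns of $\W$. This leads to the main theorem.

Choose \textit{weight scales} $B_k>0$ with $B_k\ge\max\{\norm{\W^k}{\max},\epsilon_k\}$. When the radii do not exceed the largest weights, one can take $B_k=\norm{\W^k}{\max}$. Define
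\[
\xi^\delta=(\epsilon_\x,\ \epsilon_1+\delta B_1,\dots,\epsilon_L+\delta B_L),\quad
\gamma=\max_{k,r}\frac{\|W^k_{r,:}\|_2}{B_k},\quad
\lambda=\max\bigl\{1,\lceil\min\{\log_2(8n),\gamma^2\}\rceil\bigr\}.
\]

\begin{theorem}[tight bound for all-layer and input joint perturbation]\label{thm:upper}
There is a deterministic algorithm that takes a network, $\x$, $\xi$, weight scales $B_k$ and $\delta,\eta\in(0,1]$, and computes numbers $U^{ij}$ such that, for all classes $i,j$,
\begin{equation}\label{eq:main}
M^{ij}(\xi)\ \le\ U^{ij}\ \le\ M^{ij}(\xi^\delta)+\eta .
\end{equation}
Its running time is $n^{O(\lambda/\delta^2)}\le n^{O(\log n/\delta^2)}$ times a polynomial in the bit length of the data. The implied constants are absolute, and the time is polynomial in $L$ and in the bit length of $\eta$. For ReLU, \eqref{eq:main} can be achieved with $\eta=0$.
\end{theorem}
\textit{Proof}: See Appendix \ref{app:upper}.

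\medskip
The left inequality says that $U^{ij}$ is a valid margin bound. The right inequality gives $U^{ij}\le V^{ij}(\xi^\delta)+\eta$ for every valid bound $V$, however it is obtained. One may also replace $U^{ij}$ by $\min\{U^{ij},V^{ij}(\xi)\}$ without losing \eqref{eq:main}. For the networks \eqref{eq:example}, the choice $B_k=2$, $\delta=1/120$ certifies $\epsilon=1/60$ at every depth, in time polynomial in $L$.

If each $B_k$ also bounds the Euclidean row norms of $\W^k$, then $\lambda=1$ and the time is polynomial for every fixed $\delta$. This holds, for example, when $B_k$ is at least the spectral norm of $\W^k$, or at least the norm $\norm{\W^k}{\infty}$ used in \eqref{eq:old}.

\subsection{Robustness radius and optimality of the running time}\label{sec:optimal}
Fix $\epsilon_\x$ and a label $y$, and suppose that no $\W^k$ is zero. Put $\xi(r)=(\epsilon_\x,r\norm{\W^1}{\max},\dots,r\norm{\W^L}{\max})$. The \textit{non-singular robustness radius} is
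\[
r^*=\inf\bigl\{r\ge0:\ \max_{i\ne y}M^{iy}(\xi(r))\ge0\bigr\}.
\]
We have $r^*\le1$, since at $r=1$ the last layer can be set to zero.

\begin{corollary}[robustness radius]\label{cor:radius}
For ReLU networks of any depth and $\delta\in(0,1]$, the radius $r^*$ can be computed to additive error $\delta$ in time $n^{O(\log n/\delta^2)}$ times a polynomial in the bit length of the data.
\end{corollary}
\textit{Proof}: We may assume that $1/\delta$ is an integer. Apply Theorem \ref{thm:upper} with $B_k=\norm{\W^k}{\max}$ and $\eta=0$ to $\xi(r)$ for $r=0,\delta,\dots,1$. Let $\hat r$ be the first value with $\max_{i\ne y}U^{iy}\ge0$. The right inequality of \eqref{eq:main} gives $r^*\le\hat r+\delta$. If $\hat r>0$, the left inequality at the previous value gives $r^*\ge\hat r-\delta$. \done

For the lower bound, let Gap-3SAT$(g_0,D)$ be the following problem. The input is a 3-CNF formula with $N$ clauses in which each variable occurs at most $D$ times. One must distinguish satisfiable formulas from those in which every assignment violates at least $g_0N$ clauses. \textit{Randomized Gap-ETH} \cite{dinur16,mr} states that, for some constants $g_0\in(0,1)$, $D$ and $c_0>0$, no bounded-error randomized algorithm solves this problem in time $O(2^{c_0N})$. Bounding the occurrences loses no generality \cite{py}. \textit{Randomized ETH} is the corresponding statement for exact 3SAT \cite{ipz}.

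\begin{theorem}[matching lower bound]\label{thm:lower}
Consider ReLU networks with $L=2$, two classes and width $n$, given with $\x$ and $\epsilon_\x$, where all numbers have $O(\log n)$ bits. Let $\Pi_\delta$ be the problem of distinguishing
\[
M^{12}(\xi(0))>0\qquad\text{from}\qquad M^{12}(\xi(\delta))<0 .
\]
\begin{enumerate}
\item[(a)] Under randomized Gap-ETH, there is $c>0$ such that, for every fixed rational $\delta\in(0,c]$, no bounded-error randomized algorithm solves $\Pi_\delta$ in time $O(n^{c\ln n/\delta^2})$.
\item[(b)] Under randomized ETH, there are $\delta,C>0$ such that no such algorithm solves $\Pi_\delta$ in time $O(n^{\ln n/(\ln\ln n)^C})$.
\end{enumerate}
\end{theorem}
\textit{Proof}: See Appendix \ref{app:lower}.

\medskip
The sign of any number satisfying \eqref{eq:main} with $\xi=\xi(0)$, $B_k=\norm{\W^k}{\max}$ and $\eta=0$ solves $\Pi_\delta$. So does an estimate of $r^*$ to within $\delta/3$. Under randomized Gap-ETH, both factors $\log n$ and $1/\delta^2$ are therefore necessary in the exponents of Theorem \ref{thm:upper} and Corollary \ref{cor:radius}.

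\section{Conclusion}
We have replaced the norm-product margin bound for joint input-weight perturbations by a bound that is tight on every network, up to a chosen slack in the weight radii. Its cost is quasi-polynomial in the width and polynomial in the depth, and the exponent is optimal under randomized Gap-ETH. The result is theoretical. The bound is computed by linear programs instead of a closed formula, and it becomes expensive when the radii of interest are much smaller than the largest weights. Turning it into a practical verifier or training objective remains open.

\appendix
\section{Proof of Theorems}
\subsection{Theorem 1: Tight Margin Bound}\label{app:upper}
We first prove a concentration lemma, then build a test for a single layer, and finally chain the layers. Put
\[
\theta=1/\lceil8/\delta\rceil,\qquad q=8\lambda/\theta^2,\qquad P_d=\{\p\in q^{-1}\mathbb Z^d:\ \norm{\p}{1}\le1\}.
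\]
Then $q$ is an integer and $|P_d|\le(2d+1)^q$. In the next two lemmas, $\A=\W^k/B_k$ for some $k$, and $d=n_{k-1}$. So $\A$ has at most $n$ rows, entries in $[-1,1]$, and Euclidean row norms at most $\gamma$.

\begin{lemma}[concentration]\label{lem:conc}
Let $\bv_t\in\mathbb R^d$ be finitely many independent random vectors with $\norm{\bv_t}{1}\le1/q$ and $\sum_t\E\norm{\bv_t}{1}\le2$. Let $\bv=\sum_t(\bv_t-\E\bv_t)$. Then $\Pr(\norm{\A\bv}{\infty}>\theta)\le1/4$.
\end{lemma}
\textit{Proof}: The hypotheses give $\sum_t\E\norm{\bv_t}{1}^2\le2/q$. Suppose first that $\lambda\ge\gamma^2$. Then
\[
\E\norm{\A\bv}{\infty}^2\le\gamma^2\,\E\norm{\bv}{2}^2\le2\gamma^2/q\le\theta^2/4,
\]
and Markov's inequality applies. Otherwise $\lambda\ge\ln(8n)$. Each coordinate of $\A\bv$ is a sum of independent centered terms bounded by $2/q$, with total variance at most $2/q$. By Bernstein's inequality, its absolute value exceeds $\theta$ with probability at most
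\[
2\exp\Bigl(-\frac{q\theta^2}{4+4\theta/3}\Bigr)\le2e^{-\lambda}\le\frac1{4n}.
\]
A union bound over the rows finishes the proof. \done

To use \eqref{eq:cube} we need a point with large $\ell_1$ norm, which is a nonconvex requirement. We meet it by guessing the signs of the large coordinates and rounding the others at random.

\begin{lemma}[single-layer test]\label{lem:test}
There is a test on triples $(H,s,\p)$, where $H\subseteq\mathbb R^d$ is a box, $s>0$ and $\p\in P_d$, that solves at most $(2d+1)^{2q}$ linear programs of polynomial size and has the following properties.
\begin{enumerate}
\item[(a)] If $\h\in H$ and $s\le\norm{\h}{1}\le(1+\theta)s$, then there is $\p\in P_d$ such that $\norm{\A(\h-s\p)}{\infty}\le2\theta s$ and $(H,s,\p)$ passes.
\item[(b)] If $(H,s,\p)$ passes, then some $\h\in H$ satisfies $\norm{\h}{1}\ge(1-\theta)s$ and $\norm{\A(\h-s\p)}{\infty}\le3\theta s$.
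\end{enumerate}
\end{lemma}
\textit{Proof}: Write $H=\prod_tI_t$. Enumerate the patterns $\pi\in\{-1,0,1\}^d$ with at most $2q$ nonzero entries. Let $I^\pi_t$ be the intersection of $I_t$ with $(-\infty,0]$, $[-s/q,s/q]$ or $[0,\infty)$, according as $\pi_t=-1$, $0$ or $1$. The triple passes if, for some $\pi$, the following system in $\mathbf y,\mathbf a\in\mathbb R^d$ is feasible:
\begin{equation}\label{eq:lp}
(y_t,a_t)\in\mathrm{conv}\{(v,|v|):v\in I^\pi_t\}\ \ (t\in[d]),\qquad s\le\sum_ta_t\le2s,\qquad\norm{\A(\mathbf y-s\p)}{\infty}\le2\theta s .
\end{equation}
Each convex hull has at most three vertices, so \eqref{eq:lp} is a linear program.

(a) Let $\bar\h=\h/\norm{\h}{1}$. Draw $q$ independent vectors, each equal to $\mathrm{sgn}(h_t)\be_t/q$ with probability $|\bar h_t|$, where $\be_t$ is the $t$-th basis vector. Their sum lies in $P_d$ and has mean $\bar\h$. By Lemma \ref{lem:conc}, some $\p\in P_d$ satisfies $\|\A(\bar\h-\p)\|_\infty\le\theta$. Hence
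\[
\norm{\A(\h-s\p)}{\infty}\le\|\h-s\bar\h\|_1+\theta s\le2\theta s .
\]
At most $2q$ coordinates have $|h_t|>s/q$. Let $\pi$ record their signs and vanish elsewhere. Then $y_t=h_t$, $a_t=|h_t|$ solves \eqref{eq:lp}.

(b) Take a solution of \eqref{eq:lp}. If $\pi_t\ne0$, then $a_t=|y_t|$, and we set $h_t=y_t$. If $\pi_t=0$, the convex hull constraint provides a random variable $h_t\in I^\pi_t$ with $\E h_t=y_t$ and $\E|h_t|=a_t$. Choose these variables independently. Then $\h\in H$ always.

The vectors $h_t\be_t/s$ with $\pi_t=0$ satisfy the hypotheses of Lemma \ref{lem:conc}. So $\norm{\A(\h-\mathbf y)}{\infty}\le\theta s$ with probability at least $3/4$. The variable $\norm{\h}{1}/s$ has mean at least $1$ and variance at most $2/q\le\theta^2/4$. By Chebyshev's inequality, it is at least $1-\theta$ with probability at least $3/4$. Some outcome satisfies both conditions. \done

\noindent\textbf{The algorithm.} Let $c_\rho\ge1+|\rho(0)|$ be an integer, and put
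\[
\Lambda=2+3n\max_kB_k,\qquad S=n\Lambda^L(\norm{\x}{\infty}+\epsilon_\x+c_\rho),\qquad s_0=\frac{\eta}{2(2\Lambda)^L}.
\]
A matrix allowed at layer $k$ under $\xi^\delta$ has entries bounded by $3B_k$, so its $\ell_\infty$ operator norm is at most $\Lambda$. Since $|\rho(v)|\le|\rho(0)|+|v|$, the input of every layer of a perturbed network has $\ell_1$ norm at most $S$. Define the grid of scales
\[
\mathcal S=\{2^a(1+b\theta)s_0:\ a,b\in\mathbb Z,\ 0\le a\le\lceil\log_2(S/s_0)\rceil,\ 0\le b<1/\theta\}.
\]
Every number in $[s_0,S]$ lies in $[s,(1+\theta)s]$ for some $s\in\mathcal S$. The candidate cubes of layer $k$ are
\[
Q_k(s,\p)=\ball{s\W^k\p}{s(\epsilon_k+3\theta B_k)}\quad(s\in\mathcal S,\ \p\in P_{n_{k-1}}),\qquad Q^0_k=\ball{\mathbf 0}{2B_ks_0}.
\]
Start with the family $\mathcal H_0=\{\ball{\x}{\epsilon_\x}\}$. For $k=1,\dots,L$, do the following.
\begin{enumerate}
\item Keep $Q_k(s,\p)$ if $(H,s,\p)$ passes the test for $\A=\W^k/B_k$ and some $H\in\mathcal H_{k-1}$.
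\item Keep $Q^0_k$ if some $H\in\mathcal H_{k-1}$ contains a point of $\ell_1$ norm less than $s_0$.
\item If $k<L$, form $\mathcal H_k$ by taking, for each kept cube $Q$, one rational box that contains $\rho(Q)$ and lies within distance $s_0$ of it.
\end{enumerate}
Let $\mathcal C_k$ be the union of the cubes kept at layer $k$. The output is $U^{ij}=\max\{u_i-u_j:\bu\in\mathcal C_L\}$.

\medskip\noindent\textbf{Running time.} The candidates are fixed in advance, so neither their number nor their bit length accumulates from layer to layer. The algorithm solves at most
\[
L\bigl(|\mathcal S|(2n+1)^q+1\bigr)^2(2n+1)^{2q}
\]
linear programs. Their sizes and $|\mathcal S|$ are polynomial in $q$ and the bit length of the data. Since $q=O(\lambda/\delta^2)$, this is the stated time.

\medskip\noindent\textbf{Left inequality.} We show by induction that $\mathcal R_k(\xi)\subseteq\mathcal C_k$. Fix a perturbation allowed under $\xi$, and let $\h$ be the input of layer $k$. Then $\h$ lies in some $H\in\mathcal H_{k-1}$, by definition if $k=1$ and by the induction hypothesis otherwise.

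If $\norm{\h}{1}<s_0$, then $Q^0_k$ is kept. It contains $\What^k\h$ because $\|\What^k\|_{\max}\le2B_k$. Otherwise choose $s\in\mathcal S$ with $s\le\norm{\h}{1}\le(1+\theta)s$, and take $\p$ from Lemma \ref{lem:test}(a). Then $Q_k(s,\p)$ is kept, and it contains $\What^k\h$ because
\[
\|\What^k\h-s\W^k\p\|_\infty\le\epsilon_k(1+\theta)s+2\theta B_ks\le s(\epsilon_k+3\theta B_k).
\]
Taking $k=L$ gives $M^{ij}(\xi)\le U^{ij}$.

\medskip\noindent\textbf{Right inequality.} We claim that for every $\bu\in\mathcal C_k$ there are $H\in\mathcal H_{k-1}$, $\h\in H$ and $\What\in\ball{\W^k}{\epsilon_k+\delta B_k}$ with
\begin{equation}\label{eq:back}
\|\bu-\What\h\|_\infty\le\Lambda s_0 .
\end{equation}
If $\bu$ lies in a kept cube $Q^0_k$, take the point $\h$ from step 2 and $\What=\W^k$. The distance is at most $3B_ks_0\le\Lambda s_0$. If $\bu$ lies in a kept cube $Q_k(s,\p)$, take $\h$ from Lemma \ref{lem:test}(b). Then
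\[
\|\bu-\W^k\h\|_\infty\overset{(i)}{\le}s(\epsilon_k+6\theta B_k)\overset{(ii)}{\le}(1-\theta)s(\epsilon_k+\delta B_k)\overset{(iii)}{\le}(\epsilon_k+\delta B_k)\norm{\h}{1}.
\]
Steps $(i)$ and $(iii)$ use the two conclusions of Lemma \ref{lem:test}(b). Step $(ii)$ uses $\epsilon_k+\delta B_k\le2B_k$ and $\delta\ge8\theta$. By \eqref{eq:cube}, some admissible $\What$ gives $\bu=\What\h$ exactly. This proves the claim.

Let $e_k$ be the largest distance from a point of $\mathcal C_k$ to $\mathcal R_k(\xi^\delta)$. By \eqref{eq:back}, $e_1\le\Lambda s_0$. For $k>1$, step 3 and the Lipschitz property show that the point $\h$ in \eqref{eq:back} is within $s_0+e_{k-1}$ of $\rho(\bv)$ for some $\bv\in\mathcal R_{k-1}(\xi^\delta)$. Different layers are perturbed independently, so $\What\rho(\bv)\in\mathcal R_k(\xi^\delta)$. Hence $e_k\le\Lambda(e_{k-1}+2s_0)$, and induction gives $e_k\le(2\Lambda)^ks_0$. Therefore
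\[
U^{ij}\le M^{ij}(\xi^\delta)+2e_L\le M^{ij}(\xi^\delta)+\eta .
\]

\noindent\textbf{Removing $\eta$ for ReLU.} By \eqref{eq:cube}, $M^{ij}(\xi)$ is the maximum of $u^L_i-u^L_j$ subject to
\[
\h^0\in\ball{\x}{\epsilon_\x},\qquad\|\bu^k-\W^k\h^{k-1}\|_\infty\le\epsilon_k\|\h^{k-1}\|_1\ \ (k\le L),\qquad\h^k=\rho(\bu^k)\ \ (k<L).
\]
Once the signs of $\h^0,\bu^1,\dots,\bu^{L-1}$ are fixed, this is a bounded linear program of polynomial size. By Cramer's rule, we can compute an integer $G$ of polynomial bit length such that $M^{ij}(\xi)$ and $M^{ij}(\xi^\delta)$ both belong to the set $F$ of rationals with denominator at most $G$.

Run the algorithm with $\eta=1/(2G^2)$. The interval $[U^{ij}-\eta,U^{ij}]$ contains at most one element of $F$, and continued fractions find it, or show that there is none, in polynomial time \cite[Chapter 6]{schrijver}. If there is none, then $M^{ij}(\xi^\delta)>U^{ij}$ and we output $U^{ij}$. If there is one, call it $U'$. By uniqueness, $M^{ij}(\xi)\le U^{ij}$ implies $M^{ij}(\xi)\le U'$, and $M^{ij}(\xi^\delta)\ge U^{ij}-\eta$ implies $M^{ij}(\xi^\delta)\ge U'$. We output $U'$. \done

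\subsection{Theorem 2: Lower Bound}\label{app:lower}
We give a randomized reduction from Gap-3SAT$(g_0,D)$, where $g_0$ may be taken rational. Call a formula \textit{far} if every assignment violates at least $g_0N$ clauses. The input of the network will assign mass to partial solutions of blocks of clauses. One group of hidden units rewards consistency between the partial solutions, a second penalizes unequal block masses, and a third sets the threshold. Throughout, $\rho$ is ReLU, and the symbols introduced below are local to this proof.

\medskip\noindent\textbf{Links.} Put $g=g_0/(8D)\le1/8$. A \textit{slot} is an occurrence of a variable in a clause. A \textit{link} is a pair of distinct slots of the same variable. There are at most $2DN$ links. A \textit{local assignment} $a$ chooses a satisfying assignment separately for each clause, and so gives each slot $s$ a value $a(s)\in\{\pm1\}$. It \textit{breaks} a link if the two slots receive different values.

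A satisfiable formula has a local assignment that breaks no link. For a far formula, every local assignment breaks at least $g_0N/2=4DgN$ links. To see this, give each variable the value of its first slot. Each violated clause then meets a broken link, and a link meets at most two clauses. We may thus assume that there are at least $4DgN$ links, since otherwise the formula is not far.

\medskip\noindent\textbf{Parameters.} Fix a rational $\delta$ with $0<\delta\le g^3/80$, and put
\[
\kappa=2\delta,\qquad\alpha=13\kappa/g,\qquad\ell=\lceil\alpha\sqrt N\rceil,\qquad K=\lceil N/\ell\rceil,\qquad m=\lfloor gN/(3\ell)\rfloor .
\]
Let $z\in[\sqrt N,\sqrt N+2]$ be an integer with the parity of $m$. Put $t=(z-1)/K$ and $J=z^2/(2m)$. As $N\to\infty$,
\[
t\to\alpha,\qquad\frac zm\to\frac{39\kappa}{g^2}<g,\qquad\frac{1+3\kappa K}{z}\to\frac{3g}{13},\qquad J\sim\frac{3\alpha}{2g}\sqrt N .
\]
So, for all large $N$,
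\begin{equation}\label{eq:par}
0<t<1,\qquad m\le K,\qquad(z/m)^2\le g/4,\qquad1+3\kappa K\le gz/4 .
\end{equation}
Let $\beta$ be a power of two within a factor $4$ of $e^{-J(1+3g/8)}$. For all large $N$,
\begin{equation}\label{eq:beta}
e^{-J(1+g/2)}\le\frac\beta{12},\qquad\frac{e^{-J(1+g/4)}}{K(m+1)}\ge2\beta .
\end{equation}

\noindent\textbf{Random rows.} Split the clauses into $K$ blocks of at most $\ell$ clauses. The input has one coordinate $(b,a_b)$ for each block $b$ and each local assignment $a_b$ of its clauses. Its dimension is $d\le K7^\ell$. Let $\Delta$ be the probability simplex in $\mathbb R^d$. For a local assignment $a=(a_1,\dots,a_K)$, put $\h_a=K^{-1}\sum_b\be_{(b,a_b)}\in\Delta$.

Draw $m$ links $\{s^1_l,s^2_l\}$, $l\in[m]$, one after another. Each is uniform among the links that meet no block met by an earlier one. A block meets at most $3D\ell$ links, so at most $6D\ell m\le2DgN$ links are ever excluded, and the process is well defined. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$ and $\chi_1,\dots,\chi_K$, and let $\bar\chi$ be the average of the $\chi_b$. Define $\w,\w'\in\mathbb R^d$ by
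\[
w_{(b,a_b)}=\frac12\sum_{(l,j):\ s^j_l\text{ in block }b}\sigma_l\,a_b(s^j_l),\qquad w'_{(b,a_b)}=\frac{\chi_b-\bar\chi}2 .
\]
Each block meets at most one chosen link, so both vectors lie in $[-1,1]^d$. We have $\langle\w,\h_a\rangle=Z_a/K$, where
\[
Z_a=\sum_{l=1}^m\sigma_l\,\frac{a(s^1_l)+a(s^2_l)}2 .
\]
Broken links contribute zero to $Z_a$. The next lemma detects them through the tail of $Z_a$.

\begin{lemma}[gap in expectation]\label{lem:gap}
Let $N$ be large enough for \eqref{eq:par} and \eqref{eq:beta}.
\begin{enumerate}
\item[(a)] If $a$ breaks no link, then $\E\rho(\langle\w,\h_a\rangle-t)\ge2\beta$, and $\langle\w',\h_a\rangle=0$ always.
\item[(b)] If the formula is far, then for every $\h\in\Delta$,
\[
\E\rho(\langle\w,\h\rangle-t+\kappa)\le\frac\beta{12}+2\,\E\rho(\langle\w',\h\rangle-\kappa).
\]
\end{enumerate}
\end{lemma}
\textit{Proof}: (a) The second claim follows from the definition of $\w'$. For the first, $Z_a$ is distributed as a sum of $m$ independent signs. The entropy estimate for binomial coefficients gives
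\[
\Pr(Z_a=z)\ge\frac{e^{-mI(z/m)}}{m+1},\qquad I(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2}2(1+u^2).
\]
By \eqref{eq:par}, $mI(z/m)\le J(1+g/4)$. When $Z_a=z$, we have $\rho(\langle\w,\h_a\rangle-t)=1/K$. Now apply \eqref{eq:beta}.

(b) Fix any local assignment $a$. At each draw, at least $2DgN$ of the at most $2DN$ available links are broken. So each link is broken with conditional probability at least $g$, and for real $u$,
\[
\E e^{uZ_a}\le\bigl(g+(1-g)\cosh u\bigr)^m\le e^{(1-g)mu^2/2}.
\]
The second step compares Taylor coefficients, using $(2j)!/(2^jj!)\ge3^{j-1}$ and $1-g\ge1/3$. Consequently,
\begin{equation}\label{eq:tail}
\E\rho\Bigl(\frac{Z_a}K-t+3\kappa\Bigr)\overset{(i)}{\le}\Pr\bigl(Z_a\ge(1-g/4)z\bigr)\overset{(ii)}{\le}\exp\Bigl(-J\,\frac{(1-g/4)^2}{1-g}\Bigr)\overset{(iii)}{\le}\frac\beta{12}.
\end{equation}
Step $(i)$ uses \eqref{eq:par} and $Z_a\le m\le K$. Step $(ii)$ is Chernoff's bound. Step $(iii)$ uses $(1-g/4)^2\ge(1-g)(1+g/2)$ and \eqref{eq:beta}.

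Now let $\h\in\Delta$ have block masses $\mu_b$, and put $\nu_b=\mu_b-1/K$. Then $2\langle\w',\h\rangle=\sum_b\chi_b\nu_b$, so the right side of the claim depends only on the masses. The left side is convex in $\h$. It therefore suffices to treat the extreme points $\h=\sum_b\mu_b\be_{(b,a_b)}$ of the set of vectors with these masses. Writing $b(s)$ for the block of slot $s$, we have
\[
\langle\w,\h\rangle=\frac{Z_a}K+\frac{Y_1+Y_2}2,\qquad Y_j=\sum_{l=1}^m\sigma_l\,a(s^j_l)\,\nu_{b(s^j_l)} .
\]
Condition on the links and fix $j$. The blocks $b(s^j_l)$, $l\in[m]$, are distinct, so $Y_j$ is distributed as a partial sum of $\sum_b\chi_b\nu_b$. The remaining terms are independent and centered. By Jensen's inequality,
\[
\E\rho(Y_j-2\kappa)\le\E\rho\Bigl(\sum_b\chi_b\nu_b-2\kappa\Bigr)=2\,\E\rho(\langle\w',\h\rangle-\kappa).
\]
Since $\rho$ is subadditive and positively homogeneous,
\[
\rho(\langle\w,\h\rangle-t+\kappa)\le\rho(Z_a/K-t+3\kappa)+\tfrac12\rho(Y_1-2\kappa)+\tfrac12\rho(Y_2-2\kappa).
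\]
Take expectations and use \eqref{eq:tail}. \done

\noindent\textbf{Sampling.} Let $R$ be the least power of two with $R\ge10^8d/\beta^2$. Then $\beta R$ is a positive integer. Draw $R$ independent copies $(\w_r,\w'_r)$ of $(\w,\w')$, and write $\hat\E$ for the empirical average.

On $\Delta$, the three ReLU terms in Lemma \ref{lem:gap} have the form $\rho(\langle\bv,\h\rangle)$, where $\bv$ is $\w-t\one$, $\w-(t-\kappa)\one$ or $\w'-\kappa\one$. In each case $\bv\in[-2,2]^d$. Symmetrization costs a factor $2$. By the contraction inequality \cite[Theorem 4.12]{lt}, removing a 1-Lipschitz function that vanishes at zero from a Rademacher average costs another factor $2$. So, with independent signs $\varepsilon_r$,
\[
\E\sup_{\h\in\Delta}\bigl|(\hat\E-\E)\rho(\langle\bv,\h\rangle)\bigr|\le4\,\E\Bigl\|\frac1R\sum_r\varepsilon_r\bv_r\Bigr\|_2\le8\sqrt{d/R}.
\]
By Markov's inequality, with probability at least $0.9$ all three suprema are at most $240\sqrt{d/R}\le\beta/40$. Assume this event.

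\medskip\noindent\textbf{The network.} Each hidden unit has a row of $\W^1$ and a sign $o$, and its column in $\W^2$ is $(o,-o)^\top$. The units are:
\begin{itemize}
\item for each $r\in[R]$, one unit with row $\w_r-t\one$ and sign $+1$;
\item for each $r\in[R]$, six units with row $\w'_r$ and sign $-1$;
\item $\beta R$ units with row $\one$ and sign $-1$.
\end{itemize}
The width is $n=(7+\beta)R$. Put $\iota=1/(8n^2)$, $\x=(1/2+\iota)\one$ and $\epsilon_\x=1/2$, so that the input box is $[\iota,1+\iota]^d$. All numbers have $O(\log n)$ bits. Also $\norm{\W^1}{\max}\le2$ and $\norm{\W^2}{\max}=1$, so both weight radii in $\xi(\delta)$ are at most $\kappa$.

Suppose that the formula is satisfiable, and let $a$ break no link. By Lemma \ref{lem:gap}(a),
\[
f^{12}(\h_a)\ge2R\,(2\beta-\beta/40-\beta)\ge\beta R\ge1 .
\]
The margin is positively homogeneous and $4n^2$-Lipschitz in $\ell_\infty$. The point $K\h_a+\iota\one$ lies in the input box and has margin at least $K-1/2>0$. Hence $M^{12}(\xi(0))>0$.

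Suppose instead that the formula is far, and perturb every weight by at most $\kappa$. Every admissible input is a positive multiple of some $\h\in\Delta$, so by homogeneity it suffices to consider $\h$. Each pre-activation moves by at most $\kappa$. The coefficient of each hidden unit in the margin keeps its sign and has absolute value in $[1,3]$. By Lemma \ref{lem:gap}(b), the perturbed margin divided by $R$ is at most
\[
3\,\hat\E\rho(\langle\w,\h\rangle-t+\kappa)-6\,\hat\E\rho(\langle\w',\h\rangle-\kappa)-\beta(1-\kappa)\le\frac\beta4+\frac{9\beta}{40}-\frac\beta2<0 .
\]
Hence $M^{12}(\xi(\delta))<0$.

\medskip\noindent\textbf{Size of the reduction.} We have $\ln n=O(\ell+J+\ln K)$ and $\ln n\ge\ln(1/\beta)$. So, for large $N$, we have $\ln n=\Theta(\delta\sqrt N)$ with constants depending only on $g$. Say $\ln n\le C_1\delta\sqrt N$. The reduction takes time $\mathrm{poly}(n)=2^{o(N)}$.

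An algorithm for $\Pi_\delta$ with running time $O(n^{c\ln n/\delta^2})$, repeated a constant number of times, would solve Gap-3SAT$(g_0,D)$ with bounded error in time $O(e^{cC_1^2N})$. The choice $c=\min\{g^3/80,\ c_0/(2C_1^2)\}$ does not depend on $\delta$ and proves (a).

For (b), Dinur's PCP theorem \cite{dinur07}, followed by the reduction of \cite{py}, maps a 3SAT instance with $N_0$ clauses in polynomial time to an instance of Gap-3SAT$(g_0,D)$ with $N_0\le N\le N_0(\ln N_0)^{C_0}$ clauses, for large $N_0$. Here $g_0$, $D$ and $C_0$ are absolute constants. Take $\delta=g^3/80$ and $C=C_0+1$. An algorithm with the running time in (b) would then solve 3SAT in time $\exp(O(N/(\ln N)^{C}))=2^{o(N_0)}$, contradicting randomized ETH. \done

\end{document}
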